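# Minimax Euclidean Per-Action Regret for Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial sleeping bandits with $T$ rounds and at most $A$ active arms per round, the largest per-action regret can be held to $\tilde O(\sqrt{TA})$. No algorithm with this guarantee has regret sublinear in the number $T_a$ of active rounds for every arm $a$. We show that, against an oblivious adversary, this failure is small in aggregate. An efficient algorithm guarantees, with high probability, regret $\tilde O(\sqrt{AT_a})+r_a$ for every arm, where the entire residual vector satisfies $\|r\|_2=\tilde O(\sqrt{TA})$. This holds for any number of arms and any pattern of active rounds. More generally, we prove that for large $T$ the optimal Euclidean norm of the regret in excess of $B\sqrt{T_a}$ is $\tilde\Theta\big(\sqrt T\min\{A^{3/4},\sqrt A+A/B\}\big)$. In particular, the minimax Euclidean norm of the positive per-action regrets is $\tilde\Theta(A^{3/4}\sqrt T)$, whereas existing bounds give $\tilde O((TA)^{3/4})$. We also determine the minimax $\ell_p$ norm for every $p\ge2$, and we show that a non-oblivious adversary can force Euclidean norm $\Omega(T^{2/3})$.

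## 1 INTRODUCTION

In many applications of multi-armed bandits, the available actions change over time: products go out of stock, and a treatment may suit only some patients. The *sleeping bandits* model (Kleinberg et al., 2010) describes this by revealing, in each of $T$ rounds, a set of at most $A$ active arms out of $K$. The *per-action regret* $R(a)$ compares the learner with arm $a$ on the $T_a$ rounds in which $a$ is active.

With full information, one can guarantee $R(a)=\tilde O(\sqrt{T_a})$ for all arms at once (Blum and Mansour, 2007; Gaillard et al., 2014; Luo and Schapire, 2015). Such *strongly adaptive* bounds are useful because they add up well. A comparator assembled from $S$ arms with disjoint active rounds costs only $\tilde O(\sqrt{ST})$. This is why sleeping experts can be used to track a changing environment, to prune a decision tree (Freund et al., 1997), or to serve overlapping populations (Blum and Lykouris, 2020). For such sums, the Euclidean bound $\sum_aR(a)_+^2=\tilde O(TA)$ already gives the right dependence on $S$ and $T$. This is the classical form of guarantee from approachability and regret matching (Blackwell, 1956; Hart and Mas-Colell, 2000).

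With bandit feedback, Nguyen and Mehta (2024) proved $\max_aR(a)=\tilde O(\sqrt{TA})$, improving on Gaillard et al. (2023). Building on Daniely et al. (2015), they also ruled out strong adaptivity: every algorithm with this guarantee can be forced to have regret $\Omega(T_a)$ against some arm. Their upper bound charges the full $\sqrt{TA}$ to each arm, so it grows linearly in $S$ when summed. Their lower bound exhibits only one bad arm. This leaves open how much of strong adaptivity is lost in total.

The closest later result is due to Zhang (2026), who obtained expected switching regret $\tilde O(\sqrt{(S+1)KT})$ in standard bandits, for all numbers of switches $S$ at once, against an oblivious adversary. That result controls one signed sum over consecutive intervals covering the horizon, so gains on one interval can offset losses on another. We control the positive regret of every arm, and the active rounds of different arms may be interleaved and may overlap arbitrarily.

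### Overview of Main Results and Techniques

**Table 1.** Bounds against an oblivious adversary, without logarithmic factors. The last column is the Euclidean norm of the regret in excess of $\tilde O(\sqrt{AT_a})$. The last two entries for SB-EXP3 follow from its bound on $\max_aR(a)$ together with $R(a)\le T_a$ and $\sum_aT_a\le TA$.

| Algorithm | $\max_aR(a)$ | $\lVert R_+\rVert_2$ | Excess regret |
|---|---|---|---|
| SB-EXP3 (Nguyen and Mehta, 2024) | $\sqrt{TA}$ | $\min\{\sqrt{KTA},(TA)^{3/4}\}$ | $\min\{\sqrt{KTA},(TA)^{3/4}\}$ |
| SB-Cascade, $B=\sqrt A$ (this work) | $\sqrt{TA}$ | $A\sqrt T$ | $\sqrt{TA}$ |
| SB-Cascade, $B=A^{1/4}$ (this work) | $A^{3/4}\sqrt T$ | $A^{3/4}\sqrt T$ | $A^{3/4}\sqrt T$ |
| Lower bound | $\sqrt{TA}$ (Auer et al., 2002) | $A^{3/4}\sqrt T$ (this work) | $\sqrt{TA}$ (this work) |

Table 1 summarizes the bounds. The sections contain the following results, with proofs deferred to the appendix.

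- Section 3 presents SB-Cascade. For any $B\in[1,\sqrt A]$, it guarantees $R(a)\le\tilde O(B\sqrt{T_a})+r_a$ with $\|r\|_2=\tilde O(A\sqrt T/B)$. We take three ideas from Zhang (2026): heavy-tailed random learning rates, a fair coin that separates a learner from its challengers, and the use of observed gains to pay for a doubled learning rate. There are three new ingredients. A stack of layers repeatedly doubles the number of rounds served while barely increasing the regret. A gate with one debt per arm selects the learning rate separately for each round. A compression argument transfers guarantees from the few arms that are explored heavily to almost all the others.
- Section 4 applies the result to standard bandits whose rounds belong to overlapping groups.
- Section 5 proves matching lower bounds for the whole trade-off and for every $\ell_p$ norm with $p\ge2$. It also shows that obliviousness is necessary.

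## 2 PRELIMINARIES

In round $t\in[T]$, the learner is shown a nonempty set $\mathbb A_t\subseteq[K]$ with $|\mathbb A_t|\le A$. Each $a\in\mathbb A_t$ has a hidden loss $\ell_{a,t}\in[0,1]$. The learner pulls $i_t\in\mathbb A_t$ and observes only $\hat\ell_t=\ell_{i_t,t}$. It knows $T\ge2$ and $A\ge2$. Except in Theorem 11, the adversary is *oblivious*: all active sets and losses are fixed before play begins.

Let $I_{a,t}=\mathbb 1\{a\in\mathbb A_t\}$ and $T_a=\sum_tI_{a,t}$. The per-action regret is
$$R(a)=\sum_{t=1}^TI_{a,t}(\hat\ell_t-\ell_{a,t}).$$
For $B\ge0$, we define the *excess regret*
$$\mathcal E_B=\Big(\sum_a\big(R(a)-B\sqrt{T_a}\big)_+^2\Big)^{1/2}.$$
This is the Euclidean distance from the regret vector to the set of vectors that are strongly adaptive with coefficient $B$. In particular, $\mathcal E_0=\|R_+\|_2$.

**Notations.** We write $x_+=\max\{x,0\}$. For a set of rounds $\mathcal S\subseteq[T]$, the number of rounds of $\mathcal S$ in which $a$ is active is $\mathcal S(a)=\sum_{t\in\mathcal S}I_{a,t}$. Given $\delta\in(0,1)$, let
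$$L=\lceil10\log_2(2TA/\delta)\rceil\ge30.$$
The notation $\tilde O$ hides powers of $L$, and $C$ denotes a universal constant. Finally, let
$$\Phi(B)=\min\{A^{3/4},\ \sqrt A+A/B\},\qquad\Phi(0)=A^{3/4}.$$

**Remark 1.** At most $TA$ arms are ever active, and we discard the others. The algorithm initializes an arm when it first appears, so neither the algorithm nor its bounds depend on $K$.

## 3 NEAR-OPTIMAL BOUNDS ON THE REGRET VECTOR

### 3.1 The SB-Cascade Algorithm

We first split each arm into *copies*. The $i$-th active round of an arm is assigned to its copy number $s=\lfloor\log_2i\rfloor$, which is therefore active at most $2^s$ times. There are at most $TA$ copies, and at most $A$ are active in any round. In the algorithm and in Lemmas 5–7 and 13, "arm" means copy. Thus each arm $a$ arrives with a known bound $N_a\ge T_a$.

SB-Cascade is a sequence of independently randomized *levels*. Given $B\in[1,\sqrt A]$, let
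$$\eta_j=\frac{2^jB}{A\sqrt T},\qquad J=\min\{j\ge0:\eta_jA\ge1\}\le L.$$
Level $j\in\{0,\dots,J-1\}$ runs Algorithm 1 with $\eta=\eta_j$. Every round is first offered to level $0$. A level either plays the round or forwards it to the next level. In a round that reaches index $J$, an arbitrary active arm is pulled.

A level consists of a gate and $L$ *layers*. Layer $k$ receives a proposed arm from layer $k-1$ and may replace it. It has two weights for each arm: a *challenger* weight $w_{k,a}$, which favors pulling $a$, and a *guard* weight $v_{k,a}$, which favors leaving the proposal alone while $a$ is active. The learning rates of the guard and the challenger are, respectively,
$$\theta_a=\frac1{2\sqrt{N_a}},\qquad\lambda_{k,a}=\eta+\min\Big\{\frac\eta{U_{k,a}},\ \theta_a\Big\},$$
where the $U_{k,a}$ are independent and uniform on $(0,1)$. In round $t$, layer $k$ computes
$$W_k=\sum_{a\in\mathbb A_t}\lambda_{k,a}w_{k,a},\quad V_k=\sum_{a\in\mathbb A_t}\theta_av_{k,a},\quad p_{k,a}=\frac{\lambda_{k,a}w_{k,a}}{\max\{W_k,V_k\}},\quad z_k=\mathbb 1\{W_k>V_k\}.\tag{1}$$
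It draws $c_k=a\in\mathbb A_t$ with probability $p_{k,a}$, and $c_k=\bot$ with the remaining probability. It also draws an independent uniform sign $\sigma_k$. When the layer is updated, it forms the estimates
$$\tilde y_a=1-\frac{(1-\sigma_k\hat\ell_t)\,\mathbb 1\{c_k=a\}}{p_{k,a}+2\lambda_{k,a}},\qquad\tilde Y=\sum_{a\in\mathbb A_t}p_{k,a}\tilde y_a,$$
and sets, for every $a\in\mathbb A_t$,
$$w_{k,a}\leftarrow w_{k,a}\big(1+\lambda_{k,a}(\tilde y_a-z_k)\big),\qquad v_{k,a}\leftarrow v_{k,a}\big(1+\theta_a(z_k-\tilde Y)\big).\tag{2}$$
These are Prod updates with multiple learning rates (Gaillard et al., 2014), applied to implicit-exploration estimates (Kocák et al., 2014; Neu, 2015). When $z_k=1$ in an update, we say that the layer issues a *credit*.

---

**Algorithm 1:** One level of SB-Cascade

**Input:** $\eta$. Set $\beta=(\eta A/B)^2$ and $H=1600L^3B^2/(\eta A)$.

Initialize every debt to $d_a=1/(TA)$ and every weight to $w_{k,a}=v_{k,a}=1$.

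**For** each round $t$ offered to this level:

1. If $\sum_{a\in\mathbb A_t}d_a<1$, multiply $d_a$ by $2^\beta$ for all $a\in\mathbb A_t$, forward the round, and skip steps 2–5.
2. Let $b_0$ be the active arm of lowest index. For $k=1,\dots,L$, compute (1) and draw $c_k$ and $\sigma_k$. Set $b_k=c_k$ if $\sigma_k=-1$ and $c_k\ne\bot$. Otherwise set $b_k=b_{k-1}$.
3. Pull $i_t=b_L$ and observe $\hat\ell_t$.
4. Update by (2) each layer $k$ for which $\sigma_{k'}=+1$ for all $k'>k$.
5. If some updated layer has $z_k=1$, then with probability $1/H$ make a *payment*: halve $d_a$ for all $a\in\mathbb A_t$.

---

Steps 1 and 5 form the gate. Its multiplicative debts resemble the weights used in online set cover (Alon et al., 2009). At every level, $\eta<1/2$, $1/T\le\beta\le1$ and $H\ge1$. A round of SB-Cascade takes $O(AL)$ arithmetic operations.

### 3.2 Regret Bounds

**Theorem 2.** *For any $B\in[1,\sqrt A]$ and any oblivious adversary, with probability at least $1-\delta$, there is a vector $r\ge0$ such that SB-Cascade satisfies*
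$$R(a)\le CL^4B\sqrt{T_a}+r_a\quad\text{for all }a\in[K],\qquad\|r\|_2\le CL^7\,\frac{A\sqrt T}{B}.$$

Tuning the parameter gives the following bounds. Section 5 shows that both are optimal up to logarithmic factors.

**Corollary 3.** *Let $\delta=1/(TA)$. For each $B\ge0$, a suitable tuning of SB-Cascade guarantees*
$$\mathbb E[\mathcal E_B]=\tilde O\big(\Phi(B)\sqrt T\big).$$
*For each $p\in[2,\infty]$, a suitable tuning guarantees*
$$\mathbb E\|R_+\|_p=\tilde O\big(A^{\frac12+\frac1{2p}}\sqrt T\big).$$

**Remark 4.** With $B=\sqrt A$, Theorem 2 retains the bound $\max_aR(a)=\tilde O(\sqrt{TA})$. It also shows that, for every $x>0$, only $\tilde O(TA/x^2)$ arms exceed their strongly adaptive bound by $x$ or more. The hard instance of Nguyen and Mehta (2024) has $A=2$ and about $\sqrt T$ arms, each active for about $\sqrt T$ rounds. On that schedule, whatever the losses, at most polylogarithmically many arms have regret linear in $T_a$.

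**Analysis Sketch.** Fix a level and condition on the randomness of the earlier levels. The set $\mathcal I$ of rounds offered to the level is then deterministic. Let $\mathcal F$ be the set of forwarded rounds and $\mathcal P$ the set of payment rounds. For $0\le k\le L$, define
$$\mathcal T_k=\{t\in\mathcal I\setminus\mathcal F:\ \sigma_{k'}=+1\text{ in round }t\text{ for all }k'>k\},\qquad R_k(a)=\sum_{t\in\mathcal T_k}I_{a,t}(\hat\ell_t-\ell_{a,t}).$$
Layer $k$ is updated exactly on $\mathcal T_k$, and on those rounds the pulled arm is $b_k$. Let $\mathcal Z_k\subseteq\mathcal T_k$ be the rounds in which layer $k$ issues a credit, and let $\mathcal Z=\bigcup_k\mathcal Z_k$. Put
$$\Delta_a=L\big(\eta A\,\mathcal I(a)+\sqrt{N_a}\big),\qquad X=2L/\eta.$$

The set $\mathcal T_{k-1}$ is a random half of $\mathcal T_k$, so a layer that never intervened would roughly double the regret. The first lemma shows that credits reduce the regret of every active arm. It also shows that they cancel the doubling for arms with small $U_{k,a}$.

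**Lemma 5.** *For each $k\in[L]$, with probability at least $1-5TAe^{-L}$, every arm $a$ satisfies*
$$R_k(a)\le2R_{k-1}(a)-\mathcal Z_k(a)+16\Delta_a,\tag{3}$$
$$R_{k-1}(a)\le\mathcal Z_k(a)+5\Delta_a+XU_{k,a}.\tag{4}$$

The gate ensures that credits pay for forwarded rounds, arm by arm. At the same time, it limits the total number of credits and payments.

**Lemma 6.** *We always have $|\mathcal P|\le4\beta T$. With probability at least $1-(TA+1)e^{-L}$, we have $|\mathcal Z|\le8000L^4\eta AT$ and, for every arm $a$,*
$$\mathcal Z(a)\ge800L^3\eta A\,\mathcal F(a)-1600L^{7/2}B\sqrt{N_a}.\tag{5}$$

For a typical arm, the last term of (4) is of order $L/\eta$, which is too large. However, a vector that does not depend on $U_k$ is unlikely to lie below $XU_k$ in every coordinate unless its positive part has small total mass. The vector $R_{k-1}$ depends on $U_k$ only through the small set $\mathcal P$. The counts $\mathcal Z_k(a)$ can be approximated from a small subset of $\mathcal Z_k$. A union bound over these short descriptions, as in sample compression (Littlestone and Warmuth, 1986), gives the main lemma.

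**Lemma 7.** *For each $k\in[L]$, the following holds outside an event of probability at most $2Le^{-L}$. If (4) holds for all arms, then there is a vector $r_k\ge0$ with*
$$R_{k-1}(a)\le(1+1/L)\,\mathcal Z_k(a)+6\Delta_a+r_{k,a}\quad\text{for all }a,\tag{6}$$
$$\|r_k\|_2^2\le16X^2L\,(|\mathcal P|+1)+192XL^4|\mathcal Z_k|.\tag{7}$$

By (3) and (6), each layer multiplies the regret by only $1+O(1/L)$, up to additive terms. A fraction of about $1/L$ of the credits is left over. By (5), this fraction pays for the exploration of the next level, so the exploration costs telescope across levels.

## 4 BANDITS WITH OVERLAPPING GROUPS

Consider a standard bandit with $K\ge2$ arms in which each round belongs to at least one and at most $D$ *groups*. Memberships are fixed in advance and revealed at the start of each round. The total number of groups is unrestricted. This is a bandit version of the subgroup model of Blum and Lykouris (2020). For a group $g$ with $T_g$ rounds, let
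$$R_g=\max_{i\in[K]}\sum_{t\in g}(\hat\ell_t-\ell_{i,t}).$$
We run SB-Cascade with a virtual arm $(g,i)$ for each group $g$ and arm $i$. This arm is active on $g$, and pulling it pulls $i$.

**Corollary 8.** *For any $\alpha\in[1,D]$, with probability at least $1-\delta$, SB-Cascade with $A=DK$ and $B=\sqrt{\alpha K}$ guarantees*
$$R_g\le\tilde O\big(\sqrt{\alpha KT_g}\big)+r_g\quad\text{for all }g,\qquad\|r\|_2=\tilde O\big(D\sqrt{KT/\alpha}\big).$$
*For $\alpha=D$, on the same event, $\sum_g(R_g)_+=\tilde O(\sqrt{SDKT})$ over every collection of $S$ disjoint groups, for every $S$.*

With $\alpha=1$, every group obtains the rate it would have if it were served alone, up to a residual vector of norm $\tilde O(D\sqrt{KT})$.

**Remark 9.** Take the groups to be the dyadic intervals, so that $D=O(\log T)$. An arm sequence with $S$ switches is constant on each of $O((S+1)\log T)$ dyadic intervals that partition the horizon. Corollary 8 therefore recovers the switching bound of Zhang (2026), with high probability and with a larger logarithmic factor.

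## 5 MATCHING LOWER BOUNDS

**Theorem 10.** *Consider any algorithm and any $A\ge2$.*

*(i) If $p\in[2,\infty]$ and $T\ge16A^{3/2}$, then some oblivious instance with $K=A$ has*
$$\mathbb E\|R_+\|_p=\Omega\big(A^{\frac12+\frac1{2p}}\sqrt T\big).$$

*(ii) If $B\ge0$ and $T\ge C(A+B^2)^3$, then some oblivious instance with $K\le T$ has*
$$\mathbb E[\mathcal E_B]=\Omega\big(\Phi(B)\sqrt T\big).$$

Up to logarithmic factors, the minimax excess regret therefore has three regimes. It is $A^{3/4}\sqrt T$ for $B\le A^{1/4}$. It is $A\sqrt T/B$ for $A^{1/4}\le B\le\sqrt A$. For larger $B$ it stays at $\sqrt{TA}$.

We use two constructions. The first follows the trade-off arguments of Lattimore (2015) and Zhu and Nowak (2020). Half of the arms are identical and safe, so the cost of exploring appears in $A/2$ coordinates of the regret vector, while the cost of missing a good arm appears in one. The second uses the block schedule of Daniely et al. (2015) and Nguyen and Mehta (2024). It hides many good arms, at a density just too low for searching to pay off.

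A variant of the second construction shows that Theorem 2 needs an oblivious adversary. As in Marinov and Zimmert (2021), the adversary withdraws a good arm once the learner has found it.

**Theorem 11.** *For any algorithm and all sufficiently large $T$, a non-oblivious adversary with $A=2$ forces $\mathbb E\|R_+\|_2=\Omega(T^{2/3})$.*

**Remark 12.** For $p<2$, no bound of order $\sqrt T$ can be independent of $K$. Running $K/2\le T$ independent hard two-armed instances one after another forces $\mathbb E\|R_+\|_p=\Omega(K^{1/p-1/2}\sqrt T)$.

## 6 CONCLUSION

We determined, up to logarithmic factors, how close the regret vector in sleeping bandits can be brought to a strongly adaptive one. Against an oblivious adversary, the quantity $\sqrt{TA}$ that bounds the regret of a single arm also bounds the Euclidean norm of all violations of $\tilde O(\sqrt{AT_a})$ together. The same algorithm attains the minimax $\ell_p$ norm for each $p\ge2$.

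Our constants and logarithmic factors are large, and we have not tried to optimize them. It remains open which of the logarithms are necessary, and what the exact dependence on $K$ and $A$ is for $p<2$.

## A PROOFS FOR SECTION 3

We regard all randomness of a level as drawn independently in advance. It consists of the variables $U_{k,a}$, a sign and a seed for drawing $c_k$ for each layer and round, and a payment seed for each round. A level never uses information from later levels, and the adversary is oblivious. Hence conditioning on the earlier levels fixes $\mathcal I$ and every $\Delta_a$, and leaves the randomness of the current level unaffected.

We use two standard facts about an adapted sequence $(\xi_t)$ with conditional means $m_t$.

- **Fact 1 (Azuma–Hoeffding).** If there are at most $N$ terms, each lying in an interval of length $c$, then $\sum_t(\xi_t-m_t)\le c\sqrt{LN/2}$ with probability at least $1-e^{-L}$.
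- **Fact 2.** If $\xi_t\in[0,1]$ and $s\in[-1,1]$, then $s\sum_t(\xi_t-m_t)\le s^2\sum_tm_t+L$ with probability at least $1-e^{-L}$.

Fact 2 follows from $e^{s\xi}\le1+(s+s^2)\xi$ and Markov's inequality. Taking $s=1$ gives $\sum\xi_t\le2\sum m_t+L$. Taking $s=-1/2$ gives $\sum m_t\le2\sum\xi_t+4L$.

### A.1 Proof of Lemma 5

We drop the index $k$ from the variables of layer $k$, and we drop the round index. For an arm $a$, let $\sum'$ denote summation over the rounds of $\mathcal T_k$ in which $a$ is active. We use five events per arm, each failing with probability at most $e^{-L}$.

**Step 1: the weights are bounded.** We have $\tilde y_a\le1$ and $\tilde Y\in[-2,1]$. Since $\theta_a\le1/2$, the guard weights stay positive. Let
$$\phi_a=\lambda_a(1-\tilde y_a)\in\Big[0,\ \frac{2\lambda_a}{p_a+2\lambda_a}\Big].$$
If $w_a>0$, then $p_a>0$ and $\phi_a<1$, so
$$1+\lambda_a(\tilde y_a-z)=1+\lambda_a(1-z)-\phi_a\ge\big(1+\lambda_a(1-z)\big)(1-\phi_a)>0.\tag{8}$$
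Thus the challenger weights also stay positive.

An update changes $\sum_a(w_a+v_a)$ by
$$\max\{W,V\}\,\tilde Y-Wz+V(z-\tilde Y).$$
This equals $0$ if $W\le V$, and it equals $(W-V)(\tilde Y-1)\le0$ if $W>V$. The initial total is at most $2TA$. Hence $\ln w_a\le L$ and $\ln v_a\le L$ at all times.

**Step 2: the random rates are small on average.** Fix $a$. Let $n_i$ be the number of rounds of $\mathcal I$ in which both $a$ and $i$ are active. Then $\sum_in_i\le A\,\mathcal I(a)$ and $n_i\le\sqrt{N_aN_i}$. The variables $n_i\min\{\eta/U_i,\theta_i\}/\sqrt{N_a}$ are therefore independent and lie in $[0,1]$. Moreover,
$$\mathbb E\min\{\eta/U_i,1\}=\eta\big(1+\ln(1/\eta)\big)\le\eta L.$$
Fact 2 with $s=1$ gives
$$\sum\nolimits'\ \sum_{i\in\mathbb A_t}\lambda_i\le\sum_in_i\lambda_i\le(1+2L)\,\eta A\,\mathcal I(a)+L\sqrt{N_a}\le3\Delta_a.\tag{9}$$

**Step 3: two identities.** From now on, condition on all the rates. In round $t$, also condition on the earlier rounds and on the draws of all other layers in round $t$. This determines whether $t\in\mathcal T_k$, and it determines $p$, $z$ and $b=b_{k-1}$. The variables $c$ and $\sigma$ remain independent, with the laws specified by the algorithm.

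For $t\in\mathcal T_k$ and $i\in\mathbb A_t$, define
$$y_i=\begin{cases}\ell_b&\text{if }\sigma=+1,\\-\ell_i&\text{if }\sigma=-1,\end{cases}\qquad y_\bot=0,\qquad Y=y_c.$$
If $c\ne\bot$, then $y_c=\sigma\hat\ell$. Hence $\tilde y_i=1-(1-y_i)\mathbb 1\{c=i\}/(p_i+2\lambda_i)$. Checking both signs shows that
$$\mathbb 1\{\sigma=+1\}(\hat\ell-\ell_a)=y_a-\sigma\ell_a,$$
$$\hat\ell-\ell_a=2\cdot\mathbb 1\{\sigma=+1\}(\hat\ell-\ell_a)-Y+\sigma\big(\ell_a-\ell_b\mathbb 1\{c=\bot\}\big).$$
In each identity, the last term has conditional mean zero and lies in $[-1,1]$. Also, $\mathcal T_{k-1}$ consists of the rounds of $\mathcal T_k$ with $\sigma=+1$. Two applications of Fact 1 give
$$R_{k-1}(a)\le\sum\nolimits'y_a+\sqrt{2LN_a},\qquad R_k(a)\le2R_{k-1}(a)-\sum\nolimits'Y+\sqrt{2LN_a}.\tag{10}$$

**Step 4: proof of (3).** We have $z-\tilde Y\in[-1,3]$, and $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. The bound $\ln v_a\le L$ therefore gives
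$$\mathcal Z_k(a)-\sum\nolimits'\tilde Y\le L/\theta_a+9\theta_aN_a=(2L+4.5)\sqrt{N_a}.$$
Given also $\sigma$, the conditional mean of $\tilde Y-Y$ is
$$\sum_{i\in\mathbb A_t}p_i(1-y_i)\frac{2\lambda_i}{p_i+2\lambda_i}\le4\sum_{i\in\mathbb A_t}\lambda_i.$$
Since $\tilde Y-Y\in[-3,2]$, Fact 1 and (9) give
$$\sum\nolimits'(\tilde Y-Y)\le12\Delta_a+5\sqrt{LN_a/2}.$$
Substitute these bounds into the second inequality of (10). For $L\ge30$, the coefficients of $\sqrt{N_a}$ sum to at most $4L$. This proves (3).

**Step 5: proof of (4).** Given also $\sigma$,
$$\mathbb E\Big[\frac1{1-\phi_a}\Big]=1+\frac{p_a\lambda_a(1-y_a)}{p_a+\lambda_a(1+y_a)}\le e^{\lambda_a(1-y_a)}.$$
Markov's inequality for the resulting product supermartingale gives, with probability at least $1-e^{-L}$,
$$\sum\nolimits'\ln(1-\phi_a)\ge-\lambda_a\sum\nolimits'(1-y_a)-L.$$
Take logarithms in (8) and sum. Using $\ln w_a\le L$, and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, we obtain
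$$\sum\nolimits'y_a-\mathcal Z_k(a)\le\frac{2L}{\lambda_a}+\frac{\lambda_a\mathcal I(a)}2.$$
By the definition of $\lambda_a$,
$$1/\lambda_a\le U_a/\eta+2\sqrt{N_a},\qquad\lambda_a\mathcal I(a)\le\eta\,\mathcal I(a)+\sqrt{N_a}/2.$$
Together with the first inequality of (10), this proves (4). ∎

### A.2 Proof of Lemma 6

The total debt is initially at most $1$. A forwarded round increases it by at most $2^\beta-1\le\beta$. A payment decreases it by at least $1/2$, because payments occur only when the active debts sum to at least $1$. Since debts are positive, $|\mathcal P|\le2(1+\beta T)\le4\beta T$.

In each round of $\mathcal Z$, a payment occurs with conditional probability $1/H$, and no other round has a payment. By Fact 2, with the stated probability,
$$|\mathcal Z|/H\le2|\mathcal P|+4L,\qquad\mathcal P(a)\le2\mathcal Z(a)/H+L\quad\text{for all }a.$$
Since $\beta T\ge1$, the first inequality gives $|\mathcal Z|\le5LH\beta T=8000L^4\eta AT$.

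A debt increases only when it is below $1$, so it never exceeds $2$. Its final value is $2^{\beta\mathcal F(a)-\mathcal P(a)}/(TA)$. Therefore
$$\beta\mathcal F(a)\le\mathcal P(a)+L\le2\mathcal Z(a)/H+2L.$$
With $u=H\beta\mathcal F(a)/2$, this yields
$$\mathcal Z(a)\ge(u-HL)_+\ge u-\sqrt{uHL}\ge u-H\sqrt{\beta LN_a}.$$
Substituting $H\beta=1600L^3\eta A$ and $H\sqrt\beta=1600L^3B$ proves (5). ∎

### A.3 Proof of Lemma 7

For $x\ge1$ and $\mathcal Y\subseteq[T]$, define
$$q_x=\min\{1,12L^2/x\},\qquad\hat Z_{\mathcal Y,x}(a)=\Big(1+\frac1{2L}\Big)\frac{\mathcal Y(a)}{q_x}.$$
We first show that any set of credits has a short approximate description.

**Lemma 13.** *For every $\mathcal S\subseteq[T]$ and $x\ge1$, there is a set $\mathcal Y\subseteq\mathcal S$ with $|\mathcal Y|\le24L^2|\mathcal S|/x$ such that, for all arms $a$,*
$$\mathcal S(a)-x/2\le\hat Z_{\mathcal Y,x}(a)\le(1+1/L)\,\mathcal S(a)+x/2.$$

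*Proof.* If $q_x=1$, take $\mathcal Y=\mathcal S$. Otherwise, include each round of $\mathcal S$ independently with probability $q_x$. Apply Fact 2 with $s=\pm1/(4L)$. With probability at least $1-2TAe^{-L}>1/2$, all arms satisfy
$$\Big|\frac{\mathcal Y(a)}{q_x}-\mathcal S(a)\Big|\le\frac{\mathcal S(a)}{4L}+\frac{4L^2}{q_x}=\frac{\mathcal S(a)}{4L}+\frac x3.$$
This implies both claimed inequalities. By Markov's inequality, $|\mathcal Y|\le2q_x|\mathcal S|$ with probability at least $1/2$. Some outcome therefore has both properties. ∎

**Replaying the lower layers.** For a fixed set $\mathcal Q\subseteq[T]$, rerun the level with the same randomness, but change step 5 so that a played round has a payment exactly when it belongs to $\mathcal Q$. Let $R^{\mathcal Q}_{k-1}$ be the resulting value of $R_{k-1}$. By induction on the rounds, the replay with $\mathcal Q=\mathcal P$ coincides with the actual run.

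For fixed $\mathcal Q$, the vector $R^{\mathcal Q}_{k-1}$ does not depend on $U_k=(U_{k,a})_a$. Indeed, the debts in the replay are determined by $\mathcal Q$, $\mathcal I$ and the active sets, and hence so are the played rounds. The set $\mathcal T_{k-1}$ is then determined by the signs. Layers $1,\dots,k-1$ change state only on $\mathcal T_{k-1}$. On those rounds the pulled arm is $b_{k-1}$, which depends only on the states and randomness of these layers. Finally, the losses are fixed.

**A union bound.** Condition on all randomness except $U_k$. Let $x$ range over the powers of two in $[1,X]$. There are at most $L$ of them, because $X\le2LA\sqrt T$. For each triple $(\mathcal Q,\mathcal Y,x)$ with $\mathcal Q,\mathcal Y\subseteq[T]$, the vector
$$f_a=R^{\mathcal Q}_{k-1}(a)-\hat Z_{\mathcal Y,x}(a)-x/2-5\Delta_a$$
is now deterministic. Call the triple *consistent* if $f_a\le XU_{k,a}$ for all $a$. The probability of this event is
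$$\prod_a\big(1-(f_a)_+/X\big)_+\le\exp\Big(-\sum_a(f_a)_+/X\Big).$$
Consequently, every consistent triple satisfies
$$\sum_a(f_a)_+\le XL\,(|\mathcal Q|+|\mathcal Y|+1),\tag{11}$$
except on an event of probability at most
$$\sum_{x,\mathcal Q,\mathcal Y}e^{-L(|\mathcal Q|+|\mathcal Y|+1)}\le Le^{-L}(1+e^{-L})^{2T}\le2Le^{-L}.$$

**Application to the actual run.** Assume that this exceptional event does not occur and that (4) holds. Define
$$h_a=R_{k-1}(a)-(1+1/L)\,\mathcal Z_k(a)-5\Delta_a.$$
By (4), $h_a\le X$. For each $x$, take $\mathcal Q=\mathcal P$, and take $\mathcal Y$ from Lemma 13 with $\mathcal S=\mathcal Z_k$. Then
$$h_a-x\le f_a\le R_{k-1}(a)-\mathcal Z_k(a)-5\Delta_a\le XU_{k,a}.$$
The triple is consistent, so (11) gives
$$\sum_a(h_a-x)_+\le XL\big(|\mathcal P|+1+24L^2|\mathcal Z_k|/x\big).\tag{12}$$

Set $r_{k,a}=h_a\mathbb 1\{h_a\ge2\}$. Since $\Delta_a\ge2$, inequality (6) holds. If $h_a\ge2$, one of our values of $x$ satisfies $2x\le h_a<4x$, and for this value $h_a^2\le8x(h_a-x)$. Thus
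$$\|r_k\|_2^2\le8\sum_xx\sum_a(h_a-x)_+.$$
There are at most $L$ values of $x$, and they sum to at most $2X$. Substituting (12) proves (7). ∎

### A.4 Proof of Theorem 2

At each level, $\mathcal T_0$ is empty with probability at least $1-T2^{-L}$. Assume that this event and the conclusions of Lemmas 5–7 hold for all levels and layers. The total failure probability is at most $10L^3TA\,2^{-L}\le\delta$.

**One level.** Multiply (6) by $L/(L+2)$ and add it to (3). This gives
$$R_k(a)\le\Big(1+\frac2{L+2}\Big)R_{k-1}(a)-\frac{\mathcal Z_k(a)}{L+2}+22\Delta_a+r_{k,a}.$$
We unroll this recursion from $R_0(a)=0$. All powers of $1+2/(L+2)$ that occur lie in $[1,8]$, and $\sum_k\mathcal Z_k(a)\ge\mathcal Z(a)$. Hence
$$R_L(a)\le200L\Delta_a-\frac{\mathcal Z(a)}{2L}+\rho_a,\qquad\rho=8\sum_{k=1}^Lr_k.$$
The quantity $R_L(a)$ is the regret on the rounds played by this level. Substituting (5), we get
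$$R_L(a)\le200L^2A\big(\eta\,\mathcal I(a)-2\eta\,\mathcal F(a)\big)+1000L^{5/2}B\sqrt{N_a}+\rho_a.\tag{13}$$
By (7) and Lemma 6,
$$\|r_k\|_2^2=O\big(X^2L\beta T+XL^8\eta AT\big)=O\big(L^3A^2T/B^2+L^9AT\big).$$
Since $B^2\le A$, it follows that $\|\rho\|_2=O(L^{11/2}A\sqrt T/B)$. This bound does not depend on $\eta$.

**All levels.** Let $\mathcal I_j$ be the set of rounds that reach index $j$. Level $j$ has $\mathcal F=\mathcal I_{j+1}$, and $2\eta_j=\eta_{j+1}$. The first terms of (13) therefore sum to
$$200L^2A\big(\eta_0T_a-\eta_J\mathcal I_J(a)\big).$$
The rounds of $\mathcal I_J$ add regret at most $\mathcal I_J(a)\le A\eta_J\mathcal I_J(a)$, which the negative term absorbs. Also, $A\eta_0T_a=BT_a/\sqrt T\le B\sqrt{N_a}$. Since $J\le L$, every copy $a$ satisfies
$$R(a)\le O\big(L^{7/2}B\sqrt{N_a}\big)+\bar\rho_a,\qquad\|\bar\rho\|_2=O\big(L^{13/2}A\sqrt T/B\big),$$
where $\bar\rho$ is the sum of the vectors $\rho$ over the levels.

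**Merging copies.** The regret of an original arm $a$ is the sum of the regrets of its copies. Their bounds $N$ are distinct powers of two not exceeding $T_a$, so the square roots of these bounds sum to at most $4\sqrt{T_a}$. Let $r_a$ be the sum of $\bar\rho$ over the copies of $a$. Each arm has at most $L$ copies, so $\|r\|_2\le\sqrt L\,\|\bar\rho\|_2$ by the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Corollary 3

We always have $\|R_+\|_1\le TA$. The failure event therefore contributes at most $1$ to each expectation.

Let $p\ge2$. Since $T_a\le T$ and $\sum_aT_a\le TA$, we have $\|(\sqrt{T_a})_a\|_p\le A^{1/p}\sqrt T$. Also, $\|r\|_p\le\|r\|_2$. Theorem 2 with parameter $B'$ thus gives
$$\|R_+\|_p=\tilde O\big((B'A^{1/p}+A/B')\sqrt T\big).$$
The choice $B'=A^{1/2-1/(2p)}$ proves the second claim.

For $p=2$, this gives $\mathcal E_B\le\mathcal E_0=\tilde O(A^{3/4}\sqrt T)$. If $B\le CL^4$, then $A^{3/4}=\tilde O(\Phi(B))$ and we are done. Otherwise, the parameter $B'=\min\{\sqrt A,\,B/(CL^4)\}$ gives
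$$\mathcal E_B\le\|r\|_2=\tilde O\big((\sqrt A+A/B)\sqrt T\big).$$
We use the better of the two tunings. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Corollary 8

At most $DK$ virtual arms are active in each round, and arm $(g,i)$ is active $T_g$ times. Apply Theorem 2 and set $r_g=\max_ir_{(g,i)}$. This proves the first claim. For $S$ disjoint groups, the Cauchy–Schwarz inequality gives $\sum_g\sqrt{T_g}\le\sqrt{ST}$ and $\sum_gr_g\le\sqrt S\,\|r\|_2$. Taking $\alpha=D$ proves the second claim. ∎

## C PROOFS FOR SECTION 5

The oblivious instances below are random, and averaging gives a deterministic instance with the same bound. Both $\mathcal E_B$ and $\|R_+\|_p$ are convex in $R$. By Jensen's inequality, their expectations are at least their values at $\mathbb E R$.

### C.1 Proof of Theorem 10

**Lemma 14.** *Let all $K=A$ arms be always active, and let $1/\sqrt T\le\epsilon\le1/4$. For every algorithm, there is a random oblivious instance on which one of the following holds:*

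1. *at least $A/2$ arms have $\mathbb ER(a)\ge A/(300\epsilon)$;*
2. *some arm has $\mathbb ER(a)\ge\epsilon T/2$.*

*Proof.* In environment $0$, there are $\lfloor A/2\rfloor\ge A/3$ *risky* arms with independent Bernoulli$(1/2+\epsilon)$ losses. The other arms are *safe* and have constant loss $1/2$. Let $n_i$ be the number of pulls of arm $i$. The expected regret against each safe arm is $\epsilon\sum_{i\text{ risky}}\mathbb E_0n_i$. If the first alternative fails, some risky arm $i$ has $\mathbb E_0n_i\le1/(100\epsilon^2)\le T/100$.

Environment $i$ changes the mean loss of this arm to $1/2-\epsilon$. The relative entropy between the two Bernoulli laws is at most $4\epsilon^2/(1/4-\epsilon^2)\le22\epsilon^2$. By the chain rule, the relative entropy between the laws of the learner's history is at most $22\epsilon^2\,\mathbb E_0n_i\le0.22$. Pinsker's inequality gives $\mathbb E_in_i\le T/100+T\sqrt{0.11}\le T/2$. In environment $i$, every other arm is worse than $i$ by at least $\epsilon$ in mean. Hence $\mathbb E_iR(i)\ge\epsilon T/2$. ∎

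**Part (i).** Apply Lemma 14 with $\epsilon=A^{1/2+1/(2p)}/\sqrt T$. The two alternatives give norms at least $(A/2)^{1/p}A/(300\epsilon)$ and $\epsilon T/2$. Both are $\Omega(A^{1/2+1/(2p)}\sqrt T)$.

**Part (ii) for $B\le\sqrt A/600$.** Let $F=\min\{A^{3/4},A/(600B)\}$. Then $\sqrt A\le F\le A^{3/4}$ and $F=\Omega(\Phi(B))$. Apply Lemma 14 with $\epsilon=F/\sqrt T$.

In the first alternative, at least $A/2$ arms have expected regret at least $A\sqrt T/(300F)\ge2B\sqrt T$. Thus
$$\mathbb E[\mathcal E_B]\ge\sqrt{A/2}\cdot\frac{A\sqrt T}{600F}\ge\frac{F\sqrt T}{900}.$$
In the second alternative, $\mathbb E[\mathcal E_B]\ge(F/2-B)\sqrt T\ge F\sqrt T/4$.

**Part (ii) for $B>\sqrt A/600$.** Here $\Phi(B)=O(\sqrt A)$, so it suffices to prove a bound of $\Omega(\sqrt{TA})$. Let
$$n=\lceil16(A+B^2)\rceil,\qquad q=\frac1{4n},\qquad M=(A-1)\lfloor T/n\rfloor\ge\frac{AT}{4n}.$$
For $C$ large enough, the assumption on $T$ implies $qM\ge16$ and $M/16\ge(B+\sqrt A)\sqrt T$.

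Arm $1$ is always active and has loss $1/2$. Divide the horizon into $\lfloor T/n\rfloor$ blocks of length $n$, followed by leftover rounds in which only arm $1$ is active. Each block has $A-1$ further arms that are active only in that block. Each of these $M$ arms is independently *good* with probability $q$. A good arm has constant loss $0$, and the others have constant loss $1$.

Let $P$ be the number of distinct block arms that the learner pulls. When such an arm is first pulled, it is good with conditional probability $q$. Its pulls contribute at least $-n/2$ to $R(1)$ if it is good, and at least $1/2$ otherwise. Therefore
$$\mathbb ER(1)\ge\Big(\frac{1-q}2-\frac{qn}2\Big)\mathbb EP\ge\frac{\mathbb EP}4.$$
If $\mathbb EP\ge M/4$, then $\mathbb E[\mathcal E_B]\ge M/16-B\sqrt T\ge\sqrt{TA}$.

Suppose instead that $\mathbb EP<M/4$. Call a block arm *open* if it is never pulled and no good arm of its block is ever pulled. The expected number of block arms that are not open is at most $M/4+(A-1)qM\le M/3$. With probability at least $1/3$, there are thus at least $M/2$ open arms.

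The learner's history determines which arms are open. Given this history, the open arms are independently good with probability $q$. If there are at least $M/2$ of them, then by Chebyshev's inequality at least $qM/4$ are good with conditional probability at least $1/2$. Each good open arm has $R(a)\ge n/2$ and $B\sqrt{T_a}\le n/4$. Hence
$$\mathbb E[\mathcal E_B]\ge\frac16\cdot\frac n4\sqrt{\frac{qM}4}\ge\frac{\sqrt{TA}}{192}.\qquad∎$$

### C.2 Proof of Theorem 11

Use the same block schedule with $A=2$, $n=\lceil T^{1/3}\rceil$ and $M=\lfloor T/n\rfloor\ge64$. Each block arm is independently good with probability $1/4$. A good arm has loss $0$ up to and including its first pull, and loss $1$ afterwards. The other block arms always have loss $1$.

The first pull of a block arm contributes $1/4$ to $R(1)$ in conditional expectation, and each later pull contributes $1/2$. Thus $\mathbb ER(1)\ge\mathbb EP/4$, with $P$ as above. If $\mathbb EP\ge M/4$, then $\mathbb E\|R_+\|_2\ge M/16=\Omega(T^{2/3})$.

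Otherwise, with probability at least $1/2$, at least $M/2$ block arms are never pulled. Given such a history, Chebyshev's inequality shows that at least $M/16$ of them are good with probability at least $1/2$. Each of these has regret $n/2$. Therefore
$$\mathbb E\|R_+\|_2\ge\frac14\cdot\frac n2\sqrt{\frac M{16}}=\Omega(T^{2/3}).\qquad∎$$
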